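\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}

\title{Counting Factors in Generalized Latent Factor Models\\ Beyond the Square-root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $N\times J$ data matrix following a generalized latent factor model with $K^*$ factors, the joint-likelihood information criterion is known to be consistent when the smallest squared singular value of the signal is much larger than $K^*(N+J)$. With bounded natural parameters, this forces $K^*$ to be of smaller order than $\min(N,J)^{1/2}$. We show that a constant multiple of $(N+J)\log(N+J)$ suffices, whatever the number of factors, so that $K^*$ may be of order $\min(N,J)/\log(N+J)$. We assume a known analytic increasing link, a known bound on the natural parameters, and observation probabilities bounded away from zero. The method gives the observations random complex weights whose first moment is one and whose higher moments vanish. This removes the incidental-parameter bias to all orders and yields a spectral-norm error bound that does not depend on $K^*$. We also show that the logarithm is necessary. In the logistic model with $N\geq J$, when $K^*$ is at least a fixed power of $N$ and at most a small multiple of $J/\log J$, the minimax signal strength for determining $K^*$ is of exact order $N\log N$. In the Gaussian linear model, order $N$ suffices.
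\end{abstract}

\noindent
Keywords: Bias reduction; Complex weights; Diverging number of factors; Generalized latent factor model; Minimax lower bound; Selection consistency

\section{Introduction}\label{sec:intro}

Generalized latent factor models describe binary responses and counts through a low-rank matrix $M^*$ of natural parameters. In an exploratory analysis, the first task is to find the number of factors $K^*$. This number need not be small. A large item bank, for example, may contain a separate factor for each group of related items, and then $K^*$ is almost proportional to the number of items.

For linear factor models, many methods are available (Bai and Ng, 2002; Onatski, 2010), and a large $K^*$ causes no difficulty in principle. Suppose that an $N\times J$ matrix $M^*$ is observed with standard Gaussian noise, and let $\sigma$ be its smallest non-zero singular value. The noise has spectral norm of order $(N+J)^{1/2}$. Counting the large singular values of the data therefore recovers the rank once $\sigma^2$ exceeds a constant multiple of $N+J$, however large the rank is.

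This argument fails under a nonlinear link, because the mean of the data is no longer of low rank. Chen and Li (2022) proposed a joint-likelihood-based information criterion (JIC) for this setting. They proved its consistency, with $K^*$ allowed to diverge, under conditions that include $K^*(N+J)=o(\sigma^2)$. If the natural parameters are bounded, then $K^*\sigma^2=O(NJ)$, so their condition forces $K^*=o\{(N\wedge J)^{1/2}\}$. The factor $K^*$ comes from measuring the estimation error in Frobenius norm, as is usual in this literature (Cai and Zhou, 2013; Davenport et al., 2014). Their Frobenius bound is minimax optimal, so sharpening it cannot lift the restriction. Finer error bounds and distributional results have been obtained by Wang (2022), Chen and Li (2024), and Huang and Gu (2026). To our knowledge, no existing result determines the number of factors under a signal condition that is free of $K^*$.

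This paper gives such a result and shows that it is optimal. We make three contributions.

First, we construct an estimator of $M^*$ whose spectral-norm error is $O\{(N+J)^{1/2}\}$ whenever $\sigma^2$ exceeds a constant multiple of $(N+J)\log(N+J)$. We assume a known analytic increasing link, a known bound on the entries of $M^*$, and observation probabilities bounded away from zero. No further condition is placed on the rank, the condition number or the coherence of $M^*$.

Second, under the same conditions, the procedure recovers $K^*$. It starts from the zero matrix and needs $O\{\log^2(N+J)\}$ matrix decompositions.

Third, we prove that in the logistic model with $N\geq J$, no method can distinguish $K$ factors from $K+1$ when $\sigma^2$ is only known to exceed a small multiple of $N\log K$. This holds for $K$ between $(\log N)^9$ and a small multiple of $J/\log J$. When $K$ is also at least a fixed power of $N$, the two bounds match up to constants.

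The main obstacle is the incidental-parameter bias (Neyman and Scott, 1948). It is small in each entry, but it can add up across entries and look like an additional factor. Higher-order corrections of such biases have been based on the jackknife (Dhaene and Jochmans, 2015), the iterated bootstrap (Koltchinskii, 2022), and orthogonalized estimating equations (Bonhomme et al., 2024). We instead multiply the score of each observation by an independent complex weight $\alpha$ with $E\alpha=1$ and $E\alpha^k=0$ for all $k\geq2$. Two earlier ideas are related to this. Stefanski and Cook (1995) cancel Gaussian measurement error of known variance by adding imaginary Gaussian noise, and Newton and Raftery (1994) solve likelihood equations with positive random weights. Our weights require no knowledge of the noise distribution. The iteration is a variant of singular value projection (Jain et al., 2010). The lower bound combines moment matching (Lepski et al., 1999; Wu and Yang, 2016) with a random walk whose drift cannot be seen in the data.

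\section{Complex-weighted Estimation}

\subsection{Generalized Latent Factor Models}

Let $y_{ij}\in\{0,1\}$ be the response of individual $i=1,\ldots,N$ to item $j=1,\ldots,J$. For a known link function $g$, the model is
\begin{equation}\label{eq:model}
\Pr(y_{ij}=1)=g(m^*_{ij}),\qquad m^*_{ij}=d_j+A_j^TF_i,
\end{equation}
where the intercepts $d_j$, the loadings $A_j\in\mathbb R^{K^*}$ and the factors $F_i\in\mathbb R^{K^*}$ are fixed parameters. As in Chen and Li (2022), the model is taken to be non-degenerate, so that $M^*=(m^*_{ij})$ has rank $K^*+1$. The response $y_{ij}$ is observed if $\omega_{ij}=1$ and is missing if $\omega_{ij}=0$. All the $y_{ij}$ and $\omega_{ij}$ are independent, and the probabilities $p_{ij}=\Pr(\omega_{ij}=1)$ are unknown. We write
\[
n=N+J,\qquad \sigma=\sigma_{K^*+1}(M^*).
\]
The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For a complex matrix, $X^T$ is the transpose \emph{without} conjugation.

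\begin{assumption}\label{as:link}
We have $\|M^*\|_\infty\leq C$ for a known constant $C$. The function $g$ is real-analytic in a neighbourhood of $[-C,C]$, with $0<g<1$ and $g'>0$ on $[-C,C]$.
\end{assumption}

\begin{assumption}\label{as:p}
There is a constant $p_0>0$ such that $p_{ij}\geq p_0$ for all $i$ and $j$.
\end{assumption}

\begin{example}
The logistic link $g(m)=e^m/(1+e^m)$ and the probit link satisfy Assumption~\ref{as:link} for every $C$.
\end{example}

\begin{example}
Suppose that the responses $z_{ij}$ follow a one-parameter exponential family with natural parameters $m^*_{ij}$ and known dispersion, and that $[-C,C]$ lies in the interior of the natural parameter space. Put $y_{ij}=I(z_{ij}>z_0)$ for any $z_0$ that makes this indicator non-degenerate. Then $g$ is a ratio of Laplace transforms, and $g'$ is proportional to $\mathrm{cov}(z_{ij},y_{ij})>0$. Thus Assumption~\ref{as:link} holds. For the Poisson factor model with $z_0=0$, we get $g(m)=1-\exp(-e^m)$.
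\end{example}

\subsection{Proposed Method}\label{sec:method}

Fix $\rho>0$ so small that $g$ is holomorphic in a neighbourhood of the rectangle
\[
\cR=\{x\in\mathbb C:|\re x|\leq C+\rho,\ |\im x|\leq\rho\}
\]
and $\re g'>0$ on $\cR$. Let $\chi$ be the nearest-point projection of $\mathbb C$ onto $\cR$. For $r\in(0,1)$, define the random weight
\begin{equation}\label{eq:weight}
\alpha=\frac{2e^{\ii\varphi}}{(1+re^{\ii\varphi})^2},\qquad \text{where $\varphi$ has density }\frac{1+\cos\varphi}{2\pi}\text{ on }(-\pi,\pi).
\end{equation}
Lemma~\ref{lem:weight} below shows that
\begin{equation}\label{eq:moments}
E\alpha=1,\qquad E\alpha^k=0\quad(k\geq2),
\end{equation}
and that $r$ and a step size $\eta>0$ can be chosen so that
\begin{equation}\label{eq:gamma0}
\gamma_0=E\max_{x\in\cR}|1-\eta\alpha g'(x)|^2<1.
\end{equation}
We fix such $\rho$, $r$ and $\eta$. They depend only on $g$ and $C$.

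Draw independent copies $\alpha_{ij}$ of $\alpha$. Put $\tilde y_{ij}=y_{ij}+u_{ij}$, where the $u_{ij}$ are independent and uniform on $[-1/2,1/2]$. These variables are drawn once, independently of each other and of the data. Let
\[
\tau_1=n^{1/2}(\log n)^{1/8},\qquad \tau_2=n^{1/2}(\log n)^{1/4},\qquad T=\lceil\log^2n\rceil .
\]
The method uses three maps on complex $N\times J$ matrices.
\begin{enumerate}
\item \emph{Score step.} The matrix $\Psi(M)$ has entries
\[
\chi(m_{ij})+\eta\,\omega_{ij}\alpha_{ij}\big[\tilde y_{ij}-g\{\chi(m_{ij})\}\big].
\]
\item \emph{Gap step.} The matrix $\cG(X)$ is obtained by setting to zero the singular values of $\re X$ that lie in $(\tau_1,\tau_2)$, and reducing to $\tau_1$ the singular values of $\im X$ that exceed $\tau_1$.
\item \emph{Truncation step.} We put $\cD(X)=X(I-Q_X)$, where $Q_X$ is the spectral (Riesz) projector of $X^TX$ for its eigenvalues of modulus at most $\tau_2^2/4$.
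\end{enumerate}
For real $X$, the last step is ordinary singular value truncation. Starting from $M_0=0$, compute
\begin{equation}\label{eq:iteration}
M_{t+1}=\cD[\cG\{\Psi(M_t)\}],\qquad t=0,\ldots,T-1.
\end{equation}
The proposed estimators are
\[
\hat M=\re M_T,\qquad \hat K=\rank(M_T)-1.
\]

The reason for using complex weights is as follows. An observation enters the computation only through the pair $(\alpha,\alpha\tilde y)$. If $f(a,b)=\sum_{k,l}f_{kl}a^kb^l$ is holomorphic on a large enough polydisc, then \eqref{eq:moments} gives
\begin{equation}\label{eq:key}
Ef(\alpha,\alpha\tilde y)=\sum_{k,l}f_{kl}\,E\alpha^{k+l}\,E\tilde y^l=f_{00}+f_{10}+f_{01}E\tilde y .
\end{equation}
Only the mean of $\tilde y$ matters. Hence a procedure that is holomorphic in each observation has the same expectation on noisy data as on noiseless data. If it is exact on noiseless data, it is unbiased. The maps above are not holomorphic everywhere, and the main work is to show that the iteration reaches and stays in a region where they are.

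\section{Theoretical Results}\label{sec:theory}

We first give error bounds for $\hat M$, then the consistency of $\hat K$, and finally the lower bound.

\begin{theorem}\label{thm:error}
Let Assumptions~\ref{as:link} and~\ref{as:p} hold, and let $q>0$. There are constants $\kappa$, $\kappa'$ and $n_0$, depending only on $g$, $C$, $p_0$ and $q$, with the following property. If $n\geq n_0$ and
\begin{equation}\label{eq:signal}
\sigma^2\geq\kappa\,n\log n,
\end{equation}
then with probability at least $1-n^{-q}$,
\begin{equation}\label{eq:error}
\|\hat M-M^*\|_2\leq\kappa'n^{1/2},\qquad
\|\hat M-M^*\|_\infty\leq\kappa'\frac{(n\log n)^{1/2}}{\sigma}.
\end{equation}
Moreover, $\|E\hat M-M^*\|_\infty\leq n^{-q}$.
\end{theorem}

\begin{theorem}\label{thm:select}
Under the conditions of Theorem~\ref{thm:error}, including $n\geq n_0$ and \eqref{eq:signal},
\[
\Pr(\hat K=K^*)\geq1-n^{-q}.
\]
\end{theorem}

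\begin{remark}
None of the constants depends on $K^*$, and the method needs no upper bound on $K^*$. Take a Hadamard matrix of order $K^*+1$ whose first column is constant, and expand each entry into a block of equal size. The resulting $N\times J$ matrix has entries $\pm1$ and $\sigma^2=NJ/(K^*+1)$. Condition \eqref{eq:signal} thus allows $K^*$ of order $(N\wedge J)/\log n$.
\end{remark}

\begin{remark}
Under Assumption~\ref{as:p}, Theorem~4 of Chen and Li (2022) requires $K^*n=o(\sigma^2)$. Condition \eqref{eq:signal} is weaker as soon as $K^*\geq\log n$. They also bound the Euclidean norms of $F_i$ and $(d_j,A_j)$, whereas we bound only the entries of $M^*$. On the other hand, their theorem allows the observation probabilities to tend to zero, and it can allow weaker factors than ours when $K^*=o(\log n)$.
\end{remark}

For the lower bound, let $\cM(K,s)$ be the set of matrices of the form \eqref{eq:model} with $K$ factors, $\|M^*\|_\infty\leq C$ and $\sigma^2_{K+1}(M^*)\geq s$.

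\begin{theorem}[Lower bound]\label{thm:lower}
Consider the logistic link with no missing data. There are constants $\kappa_0>0$ and $K_0$, depending only on $C$, with the following property. If
\[
N\geq J,\qquad K\geq K_0\vee(\log N)^9,\qquad K\log K\leq\kappa_0J,
\]
and $s=\kappa_0N\log K$, then every estimator $\bar K$, randomized or not, satisfies
\[
\sup_{M^*\in\cM(K,s)\cup\cM(K+1,s)}\Pr(\bar K\neq K^*)\geq\frac13 .
\]
\end{theorem}

Deleting entries at random cannot make the problem easier. Theorems~\ref{thm:select} and~\ref{thm:lower} therefore give the following.

\begin{corollary}\label{cor:sharp}
Consider the logistic link under Assumption~\ref{as:p}, and fix $\epsilon>0$. Suppose that $N\to\infty$, $N\geq J$, $K\geq N^\epsilon$ and $K\log K\leq\kappa_0J$. If $s\geq3\kappa N\log N$, then $\hat K$ is uniformly consistent over $\cM(K,s)\cup\cM(K+1,s)$. If $s\leq\epsilon\kappa_0N\log N$, then no estimator is.
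\end{corollary}

\begin{remark}
The logarithm has a simple meaning in the construction behind Theorem~\ref{thm:lower}. Each factor is measured by $L$ parallel items, so $\sigma^2$ is of order $NL$. The responses to $L$ binary items reveal only $L$ moments of the success probability. This leaves the mean of the factor undetermined by an amount $e^{-O(L)}$. When $L$ is a small multiple of $\log K$, these amounts add up over the $K$ factors to more than $K^{1/2}$. That is enough to create or destroy an exact linear relation among the factors.
\end{remark}

\section{Further Discussion}

Corollary~\ref{cor:sharp} shows that the price of the logistic link, when polynomially many factors are to be counted, is one logarithmic factor in the squared signal strength. For complete data with $J$ at least a power of $N$, the threshold has the same order as the penalty per factor, $(N\vee J)\log(N\wedge J)$, recommended by Chen and Li (2022). We have not shown that the JIC itself is consistent at this strength.

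Several questions remain open. Our two bounds do not match when $K^*=N^{o(1)}$, and the lower bound is proved only for the logistic link with $N\geq J$. The upper bound does not cover vanishing observation probabilities. Finally, the results are theoretical. The thresholds $\tau_1$ and $\tau_2$ were chosen to simplify the proofs, the resulting $n_0$ is very large, and we have not studied the method numerically.

\appendix
\bigskip
\noindent{\Large Appendix}

\section{Proof of Theorems~\ref{thm:error} and~\ref{thm:select}}\label{app:main}

We write $c$ for positive constants that depend only on $g,C,p_0,q$ and may change from line to line. Throughout, $\kappa\geq1$ and $n$ is large. All $o(1)$ terms are uniform over the models that satisfy the assumptions and \eqref{eq:signal}. Note that
\[
n^{1/2}/\tau_1\to0,\qquad\tau_1/\tau_2\to0,\qquad\tau_2/\sigma\to0,\qquad
\epsilon_0:=n^{1/2}/\sigma\leq(\kappa\log n)^{-1/2}.
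\]

For a real matrix $A$, let $P_A$ and $Q_A$ be the orthogonal projectors onto the null spaces of $A^T$ and $A$. We use this notation only when the non-zero singular values of $A$ are at least $\tau_2$, so it agrees with Section~\ref{sec:method}. Define the orthogonal projection $\Pi_AZ=Z-P_AZQ_A$ on complex matrices. Put $\Pi=\Pi_{M^*}$, and let $\cT$ be its range.

Entries are indexed by $e=(i,j)$, and $E_e$ is the corresponding matrix unit. If $U$ and $V$ hold the singular vectors of $M^*$, then the $i$th row of $U$ has squared norm at most $C^2J/\sigma^2$, and the $j$th row of $V$ has squared norm at most $C^2N/\sigma^2$. Hence
\begin{equation}\label{eq:leverage}
\|\Pi E_e\|_F\leq C\epsilon_0,\qquad\text{and so}\qquad\|\Pi Z\|_\infty\leq C\epsilon_0\|Z\|_F .
\end{equation}

Let $D$ be the diameter of $\cR$, and put
\[
\gamma_e=\max_{x\in\cR}|1-\eta\omega_e\alpha_eg'(x)|^2,\qquad
|\Delta|_\gamma=\Big\{\sum_e\gamma_e(|\Delta_e|\wedge D)^2\Big\}^{1/2}.
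\]
The $\gamma_e$ are independent and bounded, and $E\gamma_e\leq1-4\delta$ with $\delta=p_0(1-\gamma_0)/4$. The function $|\cdot|_\gamma$ is subadditive and at most $c\|\cdot\|_F$. Since $\cR$ is convex and $\chi$ is $1$-Lipschitz,
\begin{equation}\label{eq:score}
\|\Psi(M)-\Psi(M')\|_F\leq|M-M'|_\gamma .
\end{equation}

The proof rests on five lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:weight}
The weight \eqref{eq:weight} satisfies \eqref{eq:moments}. If $r$ is close enough to one and $\eta$ is then small enough, \eqref{eq:gamma0} holds.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $s\geq\tau_2$, and let $\epsilon>0$ be smaller than an absolute constant, with $\epsilon s\leq\tau_2/4$. Let $A$ and $A'$ be real matrices whose non-zero singular values are at least $s$. Suppose that $\|X-A\|_2\leq\epsilon s$ and $\|X'-A'\|_2\leq\epsilon s$, and put $Z=X-X'$.
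\begin{itemize}
\item[(a)] The map $\cD$ is holomorphic near $X$. Also, $\rank\cD(X)=\rank A$ and $\|\cD(X)-A\|_2\leq c\epsilon s$.
\item[(b)] There is a matrix $W$, equal to zero if $A=A'$, such that
\begin{gather*}
\|\cD(X)-\cD(X')-\Pi_AZ-W\|_F\leq c\epsilon\|Z\|_F,\\
\|\Pi_AZ+W\|_F\leq(1+c\epsilon)\|Z\|_F,\qquad \rank W\leq c\|Z\|_F^2/(\epsilon s)^2 .
\end{gather*}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:gap}
Fix $B>0$, and suppose that $\|X-M^*\|_2\leq Bn^{1/2}$. For large $n$, we have $\cG(X)=X$, and
$\|\cG(X')-X\|_F\leq\{1+o(1)\}\|X'-X\|_F$ uniformly over all complex matrices $X'$.
\end{lemma}

\begin{lemma}\label{lem:rip}
If $\kappa$ is large enough, the following event $\mathcal E$ has probability at least $1-n^{-2q-20}$. For all $s>0$, $\Delta\in\cT$ and $W$ such that
\[
\|\Delta\|_F\leq s,\qquad\|\Delta+W\|_F\leq s,\qquad\rank W\leq s^2/(\tau_1n^{1/2}),
\]
we have $|\Delta+W|_\gamma^2\leq(1-3\delta)s^2$.
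\end{lemma}

The last lemma concerns the iteration \eqref{eq:iteration} started at the truth. Put $M^\circ_0=M^*$, $X^\circ_t=\Psi(M^\circ_t)$ and $M^\circ_{t+1}=\cD\{\cG(X^\circ_t)\}$.

\begin{lemma}\label{lem:oracle}
There are constants $B_1$ and $B_2$ such that the following holds if $\kappa$ is large enough. With probability at least $1-n^{-q-9}$, for all $t\leq T$,
\begin{equation}\label{eq:close}
\|X^\circ_t-M^*\|_2\leq B_1n^{1/2},\qquad\|M^\circ_t-M^*\|_\infty\leq B_2\epsilon_0(\log n)^{1/2}.
\end{equation}
Moreover, $\|EM^\circ_T-M^*\|_\infty\leq n^{-q-6}$.
\end{lemma}

We also record a crude bound. The entries of $\Psi(M)$ are always bounded by a constant. Every output of $\cG$ is within $2\tau_1$, in spectral norm, of a real matrix whose non-zero singular values are at least $\tau_2$. By Lemma~\ref{lem:trunc}(a), it follows that
\begin{equation}\label{eq:crude}
\text{all iterates have spectral norm at most $cn$, whatever the data.}
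\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:error} and~\ref{thm:select}]
Work on the event where $\mathcal E$ and \eqref{eq:close} hold. We show that the iteration started at zero approaches the one started at $M^*$. Put
\[
X_t=\cG\{\Psi(M_t)\},\qquad Z_t=X^\circ_t-X_t.
\]
By Lemma~\ref{lem:gap}, $M^\circ_{t+1}=\cD(X^\circ_t)$. Apply Lemma~\ref{lem:trunc}(b) to $X_t^\circ$ and $X_t$, with $A=M^*$, $s=\tau_2$ and $\epsilon=2\tau_1/\tau_2$. Take $A'$ to be the part of $\re X_t$ with singular values at least $\tau_2$. We obtain a matrix $W$ of rank at most $c\|Z_t\|_F^2/\tau_1^2$ such that
\[
\|M^\circ_{t+1}-M_{t+1}-\Pi Z_t-W\|_F\leq c\epsilon\|Z_t\|_F,\qquad
\|\Pi Z_t+W\|_F\leq(1+c\epsilon)\|Z_t\|_F .
\]
Lemma~\ref{lem:rip}, applied with radius $(1+c\epsilon)\|Z_t\|_F$, now gives
\[
|M^\circ_{t+1}-M_{t+1}|_\gamma\leq\{(1-3\delta)^{1/2}+o(1)\}\|Z_t\|_F .
\]
By \eqref{eq:score} and Lemma~\ref{lem:gap}, $\|Z_{t+1}\|_F\leq(1-\delta)\|Z_t\|_F$.

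Since $\|Z_0\|_F\leq cn$ and $T\geq\log^2n$, we have $\|Z_{T-1}\|_F\leq n^{-q-7}$. Lemma~\ref{lem:trunc}(b) then gives $\|M_T-M^\circ_T\|_F\leq n^{-q-6}$. Together with \eqref{eq:close} and $\epsilon_0\geq cn^{-1/2}$, this proves \eqref{eq:error}.

Also, $\|X_{T-1}-M^*\|_2\leq B_1n^{1/2}+1$. Lemma~\ref{lem:trunc}(a) with $A=M^*$ shows that $\rank M_T=\rank M^*$, that is, $\hat K=K^*$.

The complement of the event considered has probability at most $2n^{-q-9}$. The bound on the bias therefore follows from Lemma~\ref{lem:oracle} and \eqref{eq:crude}.
\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

We use the following standard results.
\begin{itemize}
\item[(F1)] (Tropp, 2015.) Let $S_k$ be independent centred Hermitian $d\times d$ matrices with $\|S_k\|_2\leq b$ and $\|\sum ES_k^2\|_2\leq v$, and let $S=\sum S_k$. Then
\[
\Pr(\|S\|_2\geq u)\leq2d\,e^{-u^2/(2v+bu)},\qquad E\|S\|_2\leq(2v\log2d)^{1/2}+b\log2d.
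\]
If instead the $S_k$ are independent and positive semidefinite, with $\|S_k\|_2\leq b$ and $\lambda_{\min}(ES)\geq m$, then $\Pr\{\lambda_{\min}(S)\leq m/2\}\leq de^{-m/(8b)}$.
\item[(F2)] (Boucheron et al., 2013, Theorem 6.12.) Let $S=\sup_\theta\sum_eh_{e,\theta}(\xi_e)$, where the $\xi_e$ are independent and $0\leq h_{e,\theta}\leq b$. Then $S/b$ is self-bounding, and so $\Pr(S\geq ES+u)\leq\exp[-u^2/\{b(2ES+u)\}]$.
\item[(F3)] (Cand\`es and Plan, 2011, Lemma 3.1, applied to real and imaginary parts.) For $0<\xi<1$, the complex $N\times J$ matrices of rank at most $k$ and Frobenius norm at most one have a $\xi$-net of size at most $(c/\xi)^{ckn}$.
\item[(F4)] A real $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(|f-Ef|\geq u)\leq2e^{-u^2/(2b^2)}$. A random variable with density $e^{-V}$ on an interval, where $V''\geq b^{-2}$, has the law of a $b$-Lipschitz function of a standard Gaussian variable (Caffarelli, 2000).
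\end{itemize}
We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Put $w=e^{\ii\varphi}$. Then $Ew=1/2$, and $Ew^k=0$ for $k\geq2$. The variable $\alpha^k$ is a uniformly convergent power series in $w$ whose lowest term is $(2w)^k$. This gives \eqref{eq:moments}.

Since $2(1+\cos\varphi)=(1+w)^2/w$, we have
\[
(1+\cos\varphi)\,\alpha=(1+w)^2/(1+rw)^2.
\]
The right-hand side has modulus at most $4$. For $w\neq-1$, it tends to one as $r\uparrow1$. By dominated convergence,
\[
E\min_{x\in\cR}\re\{\alpha g'(x)\}\to\min_{x\in\cR}\re g'(x)>0.
\]
Fix $r$ for which the left-hand side, say $b$, is positive. As $\alpha$ is bounded, $\gamma_0\leq1-2\eta b+O(\eta^2)$. This is less than one for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
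Put
\[
H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad G_X(z)=\{zI-H(X)\}^{-1}.
\]
The matrix $H(A)$ is real symmetric, and $\|H(X)-H(A)\|_2\leq\epsilon s$. Every eigenvalue of $H(X)$ therefore has modulus at most $\epsilon s$ or at least $(1-\epsilon)s$. Both $\tau_2/2$ and $s/2$ lie strictly between these values. On the circle $|z|=s/2$, we have $\|G_X\|_2\leq4/s$ and $\|G_X-G_A\|_2\leq c\epsilon/s$. The same holds for $X'$ and $A'$.

Write $\oint$ for the integral over this circle divided by $2\pi\ii$. Since $H(X)^2=\mathrm{diag}(XX^T,X^TX)$, the matrix $Q_X$ is the lower right block of $\oint G_X\,dz$. Likewise, $XQ_X$ is the upper right block of $\oint zG_X\,dz$. This proves holomorphy. Comparing with $A$, for which $AQ_A=0$, gives
\[
\|Q_X-Q_A\|_2\leq c\epsilon,\qquad\|XQ_X\|_2\leq c\epsilon s .
\]
By the first bound, the projectors $Q_X$ and $Q_A$ have the same rank, so $\rank\cD(X)\leq\rank A$. By the second, $\|\cD(X)-A\|_2\leq c\epsilon s<s$, so the ranks are equal. This proves (a).

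For (b), the resolvent identity $G_X-G_{X'}=G_XH(Z)G_{X'}$ shows that
\begin{equation}\label{eq:Qdiff}
\|Q_X-Q_{X'}\|_F\leq c\|Z\|_F/s.
\end{equation}
It also shows that $XQ_X-X'Q_{X'}$ is the upper right block of $\oint zG_XH(Z)G_{X'}\,dz$. Replacing $G_X$ and $G_{X'}$ by $G_A$ and $G_{A'}$ changes this integral by at most $c\epsilon\|Z\|_F$ in Frobenius norm.

Let $\lambda$ and $\lambda'$ be eigenvalues of $H(A)$ and $H(A')$. Then $\oint z(z-\lambda)^{-1}(z-\lambda')^{-1}dz$ equals one if $\lambda=\lambda'=0$, and equals zero otherwise. Hence the upper right block of $\oint zG_AH(Z)G_{A'}\,dz$ is $P_AZQ_{A'}$. Up to an error of Frobenius norm $c\epsilon\|Z\|_F$, the difference $\cD(X)-\cD(X')$ therefore equals
\begin{equation}\label{eq:linear}
Z-P_AZQ_{A'}=\Pi_AZ+P_AZ(Q_A-Q_{A'}).
\end{equation}
The left-hand side is an orthogonal projection of $Z$, so its norm is at most $\|Z\|_F$.

If $A=A'$, take $W=0$. Otherwise, let $B$ be the part of $Q_X-Q_{X'}$ with singular values larger than $\epsilon$, and take $W=P_AZB$. By \eqref{eq:Qdiff}, $\rank B\leq c\|Z\|_F^2/(\epsilon s)^2$. Also, $\|Q_A-Q_{A'}-B\|_2\leq c\epsilon$. Thus \eqref{eq:linear} differs from $\Pi_AZ+W$ by at most $c\epsilon\|Z\|_F$, and (b) follows.
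\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The identity $\cG(X)=X$ follows from Weyl's inequality. On imaginary parts, $\cG$ is the projection onto a convex set that contains $\im X$, so it does not increase the distance to $\im X$.

For real parts, write $\re X=M^*+R$ and $Z=\re X'-\re X$. Let $W=\sum_ks_ku_kv_k^T$ be the part of $\re X'$ that $\cG$ deletes, so that $\tau_1<s_k<\tau_2$. As $\langle W,\re X'\rangle=\|W\|_F^2$,
\[
\|Z-W\|_F^2=\|Z\|_F^2-\|W\|_F^2+2\langle W,R\rangle+2\langle W,M^*\rangle .
\]
First, $|\langle W,R\rangle|\leq\|R\|_2\sum_ks_k\leq Bn^{1/2}\|W\|_F^2/\tau_1$.

Next, $M^*v_k=s_ku_k-Zv_k-Rv_k$ and $\|R\|_2\leq s_k$. Hence
\[
\sum_k\|M^*v_k\|^2\leq8\|W\|_F^2+2\|Z\|_F^2,
\]
and the same bound holds for $\sum_k\|(M^*)^Tu_k\|^2$. Because $|u^TM^*v|\leq\|(M^*)^Tu\|\,\|M^*v\|/\sigma$,
\[
|\langle W,M^*\rangle|\leq(\tau_2/\sigma)(8\|W\|_F^2+2\|Z\|_F^2).
\]
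For large $n$, the total coefficient of $\|W\|_F^2$ is negative. Therefore $\|Z-W\|_F^2\leq(1+4\tau_2/\sigma)\|Z\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
We regard matrices as vectors. If $s^2<n$, then $W=0$, and we use the tangent-space argument familiar from matrix completion (Cand\`es and Recht, 2009). For $\Delta\in\cT$, the quantity $|\Delta|_\gamma^2$ is at most the quadratic form of $\sum_e\gamma_e(\Pi E_e)(\Pi E_e)^T$ at $\Delta$. The mean of this matrix has norm at most $1-4\delta$. By (F1) and \eqref{eq:leverage}, it deviates from its mean by more than $\delta$ with probability at most $2n^2e^{-c\kappa\log n}$. This is at most $n^{-2q-20}/2$ for large $\kappa$.

Now let $s^2\geq n$. Rounding up, at the cost of a factor $1+1/n$, we may assume that $s^2$ is an integer. Let $\xi>0$ be a small constant. The relevant $W$ satisfy $\|W\|_F\leq2s$. By (F3) and the rank constraint, they have a $\xi s$-net of size $\exp\{o(s^2)\}$. For a point $W_0$ of this net, put
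\[
S=\sup\big\{|\Delta+W_0|_\gamma^2:\ \Delta\in\cT,\ \|\Delta\|_F\leq s,\ \|\Delta+W_0\|_F\leq(1+\xi)s\big\}.
\]

We first bound $ES$. At most $4s^2n^{-1/2}$ entries of $W_0$ exceed $n^{1/4}$ in modulus, and they contribute $o(s^2)$ to $S$. For each remaining entry, write
\[
(\Delta+W_0)_e=v_e^T(\Delta,s),\qquad v_e=(\Pi E_e,\ W_{0,e}/s).
\]
Here $\|(\Delta,s)\|^2\leq2s^2$, $\|v_e\|^2\leq C^2\epsilon_0^2+n^{-1/2}$ and $\|\sum_e\bar v_ev_e^T\|_2\leq5$. By (F1),
\[
E\Big\|\sum_e(\gamma_e-E\gamma_e)\bar v_ev_e^T\Big\|_2\leq\xi
\]
when $\kappa$ and $n$ are large, the sum being over the remaining entries. It follows that
\[
ES\leq\{(1-4\delta)(1+\xi)^2+3\xi\}s^2.
\]

By (F2), $S\leq ES+\xi s^2$ except with probability $\exp(-c\xi^2s^2)$. Summing over the net and over integers $s^2\geq n$ gives a failure probability that is exponentially small in $n$. Outside this event, take $W_0$ within $\xi s$ of $W$. Then $|\Delta+W|_\gamma\leq S^{1/2}+c\xi s$. Choosing $\xi$ small in terms of $\delta$ completes the proof.
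\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
By Lemma~\ref{lem:rip} and Markov's inequality, $\Pr(\mathcal E^c\mid\omega)\leq n^{-q-10}$ for all masks $\omega$ outside a set of probability $n^{-q-10}$. Fix such a mask.

\emph{Step 1: inputs and hybrid laws.}
Write the score step as
\[
\Psi(M)_e=\chi(m_e)+\eta\omega_e[b_e-a_eg\{\chi(m_e)\}].
\]
We regard the iterates as functions of the input $z=(z_e)_e$, where $z_e=(a_e,b_e)$ ranges over the open polydisc
\[
\mathcal P=\{|a|<6(1-r)^{-2},\ |b|<6(1-r)^{-2}\}.
\]
The actual input $z_e=(\alpha_e,\alpha_e\tilde y_e)$ lies in a compact subset of $\mathcal P$. With $a_e$ in place of $\alpha_e$, the bounds \eqref{eq:score} and \eqref{eq:crude} hold for all inputs, and $\mathcal E$ becomes a set of inputs.

Order the entries. For $0\leq k\leq NJ$, let $\mu_k$ be the law of the input when $\tilde y_e$ is replaced by its mean $g(m_e^*)$ in the first $k$ entries. Thus $\mu_0$ is the actual law. Under $\mu_{NJ}$, every iterate equals $M^*$. The set $\mathcal E$ has the same probability under every $\mu_k$.

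Each $\mu_k$ is the image of a standard Gaussian law under a $c$-Lipschitz map. Indeed, the density of $\varphi$ satisfies the condition in (F4) with $V''\geq1/2$. The variable $\tilde y_e$ has a density bounded below on $[-1/2,3/2]$, so its quantile function is Lipschitz. Finally, products of bounded Lipschitz functions are Lipschitz.

List the iterates in the order $X^\circ_0,M^\circ_1,X^\circ_1,\ldots,M_T^\circ,X^\circ_T$. Call a term \emph{close} if it satisfies its bound in \eqref{eq:close}, and \emph{nearly close} if it satisfies twice that bound. We will choose $B_1$, then $B_2$, and then $\kappa$ so large that $2B_2\kappa^{-1/2}<\rho$. With this choice, the entries of a nearly close $M^\circ_t$ lie in the interior of $\cR$.

\emph{Step 2: a Lipschitz bound.}
Take two inputs $z\in\mathcal E$ and $z'$. Suppose that all terms preceding a given term are nearly close for both inputs. We claim that the given term satisfies the corresponding one of the bounds
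\begin{equation}\label{eq:lip}
\begin{aligned}
\|X^\circ_t(z)-X^\circ_t(z')\|_F&\leq B_0\|z-z'\|,\\
\|M^\circ_t(z)-M^\circ_t(z')\|_\infty&\leq cB_0(1+B_1)\epsilon_0\|z-z'\|,
\end{aligned}
\end{equation}
where $B_0$ does not depend on $B_1$, $B_2$ or $t$.

Put $Z_t=X^\circ_t(z)-X^\circ_t(z')$. Use Lemma~\ref{lem:gap}, and then Lemma~\ref{lem:trunc}(b) with $A=A'=M^*$, $s=\sigma$ and $\epsilon=2B_1\epsilon_0$. This gives
\begin{equation}\label{eq:tangent}
\|M^\circ_t(z)-M^\circ_t(z')-\Pi Z_{t-1}\|_F\leq cB_1\epsilon_0\|Z_{t-1}\|_F .
\end{equation}
For a fixed argument, changing the input from $z$ to $z'$ changes $\Psi$ by at most $c\|z-z'\|$ in Frobenius norm. Apply \eqref{eq:score} with the input $z$, and then $\mathcal E$ with $W=0$. We get
\[
\|Z_t\|_F\leq\{(1-3\delta)^{1/2}+o(1)\}\|Z_{t-1}\|_F+c\|z-z'\|,\qquad\|Z_0\|_F\leq c\|z-z'\|.
\]
The first bound in \eqref{eq:lip} follows with $B_0=c/\delta$. The second then follows from \eqref{eq:tangent} and \eqref{eq:leverage}.

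\emph{Step 3: the mean.}
Fix a term $Y$ of the list. Let $\mathcal A$ be the set of inputs in $\mathcal E$ for which all terms preceding $Y$ are close, and put $\pi_Y=\max_k\mu_k(\mathcal A^c)$.

Suppose that $z\in\mathcal A$ and that $z'$ differs from $z$ only in the entry $e$, so that $\|z-z'\|\leq c$. Applying \eqref{eq:lip} term by term shows that all terms preceding $Y$ are nearly close for $z'$. In computing $Y(z')$, the maps $\chi$ and $\cG$ therefore act as the identity, while $g$ and $\cD$ are evaluated where they are holomorphic. Hence $Y(z')$ is a holomorphic function of $z'_e$ on the whole of $\mathcal P$.

The laws $\mu_{k-1}$ and $\mu_k$ differ only in the $k$th entry. Condition on all the other entries. If $\mathcal A$ has positive conditional probability under $\mu_k$, then $Y$ is holomorphic in the $k$th entry, and \eqref{eq:key} shows that its two conditional means are equal. The remaining values of the other entries have probability at most $\pi_Y$, and there we use \eqref{eq:crude}. Summing over the entries gives
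\begin{equation}\label{eq:mean}
\|E_{\mu_k}Y-M^*\|_\infty\leq cn^3\pi_Y\qquad\text{for every }k.
\end{equation}

\emph{Step 4: concentration and induction.}
Suppose that $\pi_Y\leq(2T+2)n^{-q-10}$. By \eqref{eq:lip}, $Y$ is Lipschitz on $\mathcal A$. Extend it from $\mathcal A$ to a function $\tilde Y$ on all inputs, with the same Lipschitz constant. We extend the whole matrix if $Y=X^\circ_t$, and each entry separately if $Y=M^\circ_t$. The input domain has diameter at most $cn$, so the entries of $\tilde Y$ are bounded by $cn$. Thus \eqref{eq:mean} also holds for $\tilde Y$.

If $Y=X^\circ_t$, apply (F4) to the real and imaginary parts of $u^T\tilde Yv$, for $u$ and $v$ in $1/4$-nets of the real unit spheres. There are at most $9^n$ such pairs. Hence
\[
\|\tilde Y-E_{\mu_k}\tilde Y\|_2\leq cB_0n^{1/2}
\]
except with probability $e^{-n}$. If $Y=M^\circ_t$, apply (F4) to each entry. This gives
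\[
\|\tilde Y-E_{\mu_k}\tilde Y\|_\infty\leq cB_0(1+B_1)\epsilon_0(\log n)^{1/2}
\]
except with probability $n^{-q-10}$. The error in \eqref{eq:mean} is negligible against both bounds.

Choose $B_1=2cB_0$ and $B_2=2cB_0(1+B_1)$. Under every $\mu_k$, the probability that $\mathcal A$ holds and $Y$ is not close is then at most $n^{-q-10}$. So $\pi_Y$ increases by at most $n^{-q-10}$ from one term to the next. It is at most $n^{-q-10}$ for the first term, and there are $2T+1$ terms. The assumed bound on $\pi_Y$ therefore holds throughout, and all terms are close except with probability $(2T+2)n^{-q-10}$.

Adding the exceptional masks proves \eqref{eq:close}. The bound on $EM^\circ_T$ follows from \eqref{eq:mean} with $k=0$, together with \eqref{eq:crude} for the exceptional masks.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct two priors, concentrated on models with $K$ and $K+1$ factors, under which the data have almost the same law. In this section, constants depend only on $C$, and limits are taken as $K\to\infty$. Put
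\[
a=C\wedge1,\qquad\beta=K^{-1/8},\qquad b=K^{1/4}.
\]
Let $L$ be the largest even integer not exceeding $c_1\log K$, where $c_1\in(0,1)$ is a small constant.

\medskip
\noindent\emph{Step 1: two factor distributions that $L$ items cannot distinguish.}
Let $t_0<\cdots<t_{L+1}$ be equally spaced from $-a$ to $a$, with spacing $\lambda=2a/(L+1)$. Put
\[
x_l=g(t_l),\qquad w_l=\prod_{l'\neq l}(x_l-x_{l'})^{-1}.
\]
The sum $\sum_lw_lh(x_l)$ is the divided difference of order $L+1$ of the function $h$. It vanishes for polynomials of degree at most $L$. For $h(x)=\log\{x/(1-x)\}$, the mean value theorem for divided differences and the evenness of $L$ give, for some $x\in(0,1)$,
\[
\sum_lw_lt_l=\frac{x^{-L-1}+(1-x)^{-L-1}}{L+1}\geq1.
\]
Since $g'\geq1/6$ on $[-1,1]$, we also have
\[
w_*:=\max_l|w_l|\leq\max_l\frac{(6/\lambda)^{L+1}}{l!\,(L+1-l)!}\leq(6e/a)^{L+1}.
\]

Define two probability distributions by
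\[
\nu_\pm(t_l)=\frac{1\pm w_l/(2w_*)}{L+2}.
\]
Their means are $\pm\beta_0$, where $\beta_0\geq\{2(L+2)w_*\}^{-1}$. Their second moments are at least $a^2/6$. Choose $c_1$ so small that
\begin{equation}\label{eq:beta}
\beta_0\geq\beta,\qquad\{4^{-L}/(2L+4)\}^2\geq\beta .
\end{equation}
Draw $f$ from $\nu_+$ or $\nu_-$, and then draw $L$ independent responses with success probability $g(f)$. Given $f$, each response pattern has a probability that is a polynomial of degree $L$ in $g(f)$. The pattern therefore has the same law under $\nu_+$ and $\nu_-$.

\medskip
\noindent\emph{Step 2: a random walk with hidden drift.}
Let $\ell$ be the multiple of $\lambda$ nearest to $K^{1/2}$. Start from $S_0\in\{-\ell,\ell\}$, and for $k=1,\ldots,K$ put
\[
S_k=S_{k-1}+f_k,\qquad f_k\sim\begin{cases}\nu_-,&S_{k-1}>0,\\ \nu_+,&S_{k-1}\leq0.\end{cases}
\]
Given the walk, let $Y_1,\ldots,Y_K$ be independent, with $Y_k$ consisting of $L$ independent responses of success probability $g(f_k)$.

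We first show that
\begin{equation}\label{eq:confine}
\Pr\big(|S_k|>b/2\text{ for some }k\in[K/2,K]\big)\leq\exp(-cK^{1/8}).
\end{equation}
Suppose that $S_k>b/2$. If the walk has been positive since time zero, its martingale part at time $k$ is at least $\beta K/2-\ell\geq\beta K/4$. By Azuma's inequality, this has probability at most $\exp(-c\beta^2K)$.

Otherwise, let $j$ be the last time before $k$ with $S_j\leq0$, and put $m=k-j-1$. The martingale part gains at least $b/2-1+\beta m$ over the last $m$ steps. For fixed $j$ and $k$, this has probability at most
\[
\exp\{-c(b/4+\beta m)^2/m\}\leq\exp(-cb\beta).
\]
Negative values are treated in the same way. A union bound over $j$ and $k$ proves \eqref{eq:confine}.

\medskip
\noindent\emph{Step 3: the starting point is forgotten.}
We couple two such walks $S$ and $S'$, with any starting points in $\{-\ell,\ell\}$, so that they produce the same responses. At step $k$, first draw $Y_k$ from the common law of Step~1, independently of the past. Then draw $f_k$ and $f'_k$ from their conditional laws given $Y_k$. Draw them independently if $S_{k-1}\neq S'_{k-1}$, and take them equal otherwise. Each walk, together with the responses, has the correct joint law.

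Let $U_k=|S_k-S'_k|$, which is a multiple of $\lambda$. While $U_{k-1}>0$, every pair of values of $(f_k,f'_k)$ has conditional probability at least $\beta$. To see this, consider the all-zero pattern $Y_k$ and use \eqref{eq:beta}. There are two consequences.
\begin{itemize}
\item If $0<U_{k-1}\leq2a$, then $U_k=0$ with probability at least $\beta$.
\item If $U_{k-1}>2a$, then $U_k-U_{k-1}$ has second moment at least $4a^2\beta$. Its mean is non-positive, since the drift of the higher walk is no larger than that of the lower one.
\end{itemize}

Consider the function
\[
V(u)=(20b/\beta)I(u>0)+4bu-u^2.
\]
It satisfies $0\leq V\leq cb^2$ on $[0,b+2]$. The conditional mean of $V(U_k)-V(U_{k-1})$ is at most $-20b+16b$ if $0<U_{k-1}\leq2a$, and at most $-4a^2\beta$ if $2a<U_{k-1}\leq b$. From any state, the expected time for $U$ to leave $(0,b]$ is therefore at most $cb^2/\beta=cK^{5/8}$. By Markov's inequality and the Markov property, $U$ stays in $(0,b]$ throughout $[K/2,K]$ with probability at most $\exp(-cK^{3/8})$. Together with \eqref{eq:confine}, this gives
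\begin{equation}\label{eq:couple}
\Pr(S_K\neq S'_K)\leq\exp(-cK^{1/8}).
\end{equation}

\medskip
\noindent\emph{Step 4: the two priors.}
The rows of $M^*$ are generated independently. For each row, draw independent uniform signs $\zeta$ and $\zeta'$. Run the walk from
\[
S_0=-\ell\zeta\quad\text{under }H_0,\qquad S_0=-\ell\zeta'\quad\text{under }H_1.
\]
Under both priors, put $f_0=(a/2)(\zeta+[S_K/\ell])$, where $[\cdot]$ denotes truncation to $[-1,1]$. For an independent uniform permutation $\pi$, form the vector
\[
v=(a,\ f_0,\ f_{\pi(1)},\ldots,f_{\pi(K)}).
\]
The row of $M^*$ consists of $L$ copies of each coordinate of $v$, followed by zeros. This is possible because $(K+2)L\leq J$ for small $\kappa_0$. All entries are bounded by $C$. The column space contains the constant vector, so $M^*$ has the form \eqref{eq:model} with $K^*=\rank(M^*)-1$.

Couple a row under $H_0$ with a row under $H_1$, using the same $\zeta$ and $\pi$ and the coupling of Step~3. If $S_K=S'_K$, the two values of $f_0$ agree, and all responses in the row can be taken to be equal. By \eqref{eq:couple} and $\log N\leq K^{1/9}$, the total variation distance between the two laws of the data is at most
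\begin{equation}\label{eq:tv}
N\exp(-cK^{1/8})=o(1).
\end{equation}

\medskip
\noindent\emph{Step 5: ranks and singular values.}
We have $\sum_{k\geq1}f_k=S_K-S_0$, and $ES_K^2=o(K)$ by \eqref{eq:confine}. Consider $E(vv^T)$ under $H_1$. The last $K$ coordinates are exchangeable. Hence the vectors that are supported on these coordinates and sum to zero form an eigenspace, with eigenvalue
\[
\frac{E\sum_{k\geq1}f_k^2-K^{-1}E(\sum_{k\geq1}f_k)^2}{K-1}\geq\frac{a^2}{7}.
\]
On the orthogonal complement, $E(vv^T)$ is the second moment matrix of $(a,f_0,K^{-1/2}\sum_{k\geq1}f_k)$. This vector differs from $(a,a\zeta/2,\zeta')$ by $o(1)$ in mean square. Thus $\lambda_{\min}\{E(vv^T)\}\geq a^2/7$. Under $H_0$, the same bound holds after the coordinate $f_0$ is deleted.

Since $\|v\|^2\leq K+2$, (F1) shows that the corresponding sum of $vv^T$ over the $N$ rows has smallest eigenvalue at least $Na^2/14$, except with probability $(K+2)\exp(-cN/K)$. This probability is $o(1)$ for small $\kappa_0$, because $N\geq J\geq\kappa_0^{-1}K\log K$.

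Under $H_1$, it follows that with probability $1-o(1)$, $M^*$ has rank $K+2$ and $\sigma^2_{K+2}(M^*)\geq LNa^2/14$.

Under $H_0$, \eqref{eq:confine} shows that with probability $1-o(1)$, the truncation in $f_0$ is inactive in every row. Every row then satisfies the linear relation
\[
f_0=\frac{a}{2\ell}\sum_{k=1}^Kf_k .
\]
Adding columns cannot decrease singular values. So with probability $1-o(1)$, $M^*$ has rank $K+1$ and $\sigma^2_{K+1}(M^*)\geq LNa^2/14$.

For small $\kappa_0$, we have $LNa^2/14\geq\kappa_0N\log K=s$. The two priors thus give probability $1-o(1)$ to $\cM(K,s)$ and $\cM(K+1,s)$, respectively. By \eqref{eq:tv}, the worst-case error probabilities of any estimator over these two sets sum to at least $1-o(1)$. For $K\geq K_0$, one of them is at least $1/3$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica}, 70:191--221.

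Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214:547--563.

Cai, T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. \emph{Journal of Machine Learning Research}, 14:3619--3647.

Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57:2342--2359.

Cand\`es, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9:717--772.

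Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika}, 109:769--782. arXiv:2010.02326.

Chen, Y. and Li, X. (2024). A note on entrywise consistency for mixed-data matrix completion. \emph{Journal of Machine Learning Research}, 25.

Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. \emph{Information and Inference}, 3:189--223.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies}, 82:991--1030.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Jain, P., Meka, R., and Dhillon, I. (2010). Guaranteed rank minimization via singular value projection. \emph{Advances in Neural Information Processing Systems}, 23.

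Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. \emph{Annals of Statistics}, 50:2386--2415.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{Journal of the Royal Statistical Society, Series B}, 56:3--48.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. \emph{Review of Economics and Statistics}, 92:1004--1016.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: The measurement error jackknife. \emph{Journal of the American Statistical Association}, 90:1247--1256.

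Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics}, 229:180--200.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62:3702--3720.

\endgroup
\end{document}
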